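\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\cb}{\bm{c}}
\newcommand{\svec}{\bm{s}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\zb}{\bm{z}}
\newcommand{\mub}{\bm{\mu}}
\newcommand{\ones}{\bm{1}}
\newcommand{\zeros}{\bm{0}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\drm}{\mathrm{d}}

\title{An Equal-Cost Proof of Accelerated Equilibrium Computation\\ for Combinatorial Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sakaue and Nakamura that their differentiable algorithm for combinatorial congestion games (CCGs) converges at rate $\mathrm{O}(1/T^2)$. Taking the logarithm of the softmin update shows that, in each iteration, all strategies have the same linearized cost once a logarithmic toll is added. We evaluate this common cost in two ways: (I) by averaging over the strategies and (II) by following one fixed strategy through all the iterations. Comparing the two proves the theorem. The proof uses no auxiliary algorithm, proximal subproblem, three-point lemma, convex conjugate, or regret bound. Apart from the hypotheses, it needs one inequality in two real variables, which we prove. It covers both symmetric and asymmetric games.
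\end{abstract}

\section{Introduction}

In a combinatorial congestion game (CCG), each player chooses a set of resources, such as a path or a Steiner tree, and resources become more expensive as their loads grow. A designer who tunes such a game by a gradient method needs an equilibrium solver that is both fast and differentiable. Sakaue and Nakamura~\cite{SN} built one from softmin operations, which they evaluate on decision diagrams. Their main theorem bounds its error in the potential function after $T$ iterations by $\mathrm{O}(1/T^2)$.

This paper is about the proof of that theorem. The original proof shows that the solver simulates a second algorithm, in which two online learners play a zero-sum game defined by a Fenchel conjugate. The rate is then imported from Wang and Abernethy~\cite{WA}, who prove a regret bound for each learner and convert the two bounds into an optimization error. The classical analyses of accelerated mirror descent offer a shorter route, but they too begin by recasting softmin as the solution of an optimization problem.

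\textbf{Our contribution} is a proof that works with the softmin formula as it stands.
\begin{itemize}
\item The proof consists of one identity, which is averaged once and summed once (Section~\ref{sec:proof}). It invokes no outside result. Section~\ref{sec:related} says which steps of the shortest earlier proof known to us are removed and which are kept.
\item The theorem is obtained at full strength: for the same algorithm, under the same hypothesis, with an explicit constant, and for a range of step sizes that contains the original one. The same holds for the asymmetric version (Appendix~\ref{sec:asym}).
\end{itemize}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. The indicator vector of $S\subseteq[n]$ is $\ones_S$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Problem setting}\label{sec:setting}
We use the model of~\cite{SN}. The designer's parameter $\bm\theta$ is fixed in the theorem, so we suppress it.

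\paragraph{Strategies and loads.}
A population of mass one chooses from a nonempty family $\Scal\subseteq2^{[n]}$ of $d$ strategies. For $\zb\in\R^\Scal$, put $\Lam\zb\coloneqq\sum_{S\in\Scal}z(S)\ones_S$. If $\zb$ is a probability distribution, then $\Lam\zb$ lists the loads that it places on the resources. The feasible loads form the polytope $\Ccal\coloneqq\mathrm{conv}\{\ones_S: S\in\Scal\}$.

\paragraph{Potential function.}
Resource $i$ has a strictly increasing cost function $c_i:\R\to\R$. The equilibrium load is the minimizer over $\Ccal$ of the convex function
\[
f(\yb)\coloneqq\sum_{i\in[n]}\int_0^{y_i}c_i(u)\,\drm u,
\qquad\text{for which}\qquad \nabla f(\yb)_i=c_i(y_i).
\]
The smoothness hypothesis of~\cite{SN} is that $\Phi(\zb)\coloneqq f(\Lam\zb)$ satisfies, for some $L>0$,
\begin{equation}\label{eq:smooth}
\Phi(\zb')\le\Phi(\zb)+\langle\nabla\Phi(\zb),\zb'-\zb\rangle+\frac L2\|\zb'-\zb\|^2
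\qquad\text{for all }\zb,\zb'.
\end{equation}

\subsection{Related work}\label{sec:related}

Acceleration is due to Nesterov~\cite{N83,N05}, and many authors have simplified its analysis. There are proofs by estimate sequences~\cite{N05,GN}, by decreasing energy functions~\cite{BG,KPODR}, and by optimistic online learning~\cite{WA,JRGS}. In their non-Euclidean forms, these proofs treat a general regularizer and reach the update through a regularized minimization problem or a convex conjugate.

The simplest earlier route to the present theorem that we know is the analysis of Auslender and Teboulle~\cite{AT} and Tseng~\cite{T}; see~\cite[Section~3.1]{HRX} for a compact account. Applied here, it has five ingredients:
(i)~the softmin step is shown to solve a proximal problem for the Kullback--Leibler (KL) divergence;
(ii)~the three-point lemma~\cite[Lemma~3.2]{CT} is applied to that problem;
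(iii)~an energy function is formed from the divergence between an optimal distribution and the iterate, and this divergence is bounded at the first and last iterations;
(iv)~the divergence between successive iterates is bounded below by a squared norm; and
(v)~smoothness and convexity are applied to the averaged iterates.
We keep (iv) and (v), and prove them below. In place of (i)--(iii), we take the logarithm of the update and use that a probability is at most one.

The ideas behind this replacement have a history. Equalizing costs by a logarithmic term is the logit equilibrium condition of traffic assignment~\cite{F}. Our identity~\eqref{eq:equal} is also the stationarity condition of the problem in~(i), and the three-point lemma for entropy can be derived from it. Sakaue and Nakamura write that condition down when matching their algorithm with that of~\cite{WA}. Following the weight of one fixed strategy is standard in the analysis of multiplicative weights~\cite{LW}, and bounding the optimum by a sum of tangent planes comes from~\cite{N05}. Our observation is that the identity gives the rate directly, so the optimization problem around it can be left out.

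For congestion games, Vu, Antonakopoulos, and Mertikopoulos~\cite{VAM} obtain an $\mathrm{O}(1/T^2)$ rate for a related exponential-weights method. Masiha, Elahi, Kiyavash, and Thiran~\cite{MEKT} study the design problem of~\cite{SN} with a zeroth-order method and an unaccelerated Frank--Wolfe solver.

\section{Softmin-based equilibrium computation}

\subsection{Technical overview}
In iteration $t$, the algorithm replaces $f$ by a tangent plane and moves from one distribution $\zb_{t-1}$ over the strategies to another, $\zb_t$. Suppose that we charge strategy $S$ the toll $\eta^{-1}\ln(z_t(S)/z_{t-1}(S))$, where $\eta$ is the step size. The toll may be negative. It exactly offsets the differences in linearized cost, so the average player pays the same as a player who uses any one fixed strategy. The average toll is large enough to cover the error of the tangent plane. The tolls on a fixed strategy telescope to at most $\eta^{-1}\ln d$. Since iteration $t$ has weight $t$, this bounded amount is divided by a total weight of order $T^2$.

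\subsection{Details of Algorithm~\ref{alg:main}}\label{sec:details}
Algorithm~\ref{alg:main} is the solver of~\cite{SN}, with its weights $\alpha_t=t$ substituted. For $\cb\in\R^n$, the softmin $\mub_\Scal(\cb)$ is the mean of $\ones_S$ when $S\in\Scal$ is drawn with probability proportional to $\exp(-\cb^\top\ones_S)$.

\begin{algorithm}[ht]
\caption{The equilibrium solver of Sakaue and Nakamura~\cite{SN}}\label{alg:main}
\begin{algorithmic}[1]
\State $\svec_0=\cb_0=\zeros$ and $\xb_{-1}=\xb_0=\mub_\Scal(\zeros)$
\For{$t=1,\dots,T$}
\State $\svec_t=\svec_{t-1}-(t-1)\xb_{t-2}+(2t-1)\xb_{t-1}$
\State $\cb_t=\cb_{t-1}+\eta t\,\nabla f\bigl(\frac{2}{t(t+1)}\svec_t\bigr)$
\State $\xb_t=\mub_\Scal(\cb_t)$
\EndFor
\State \Return $\yb_T=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,\xb_t$
\end{algorithmic}
\end{algorithm}

Let $\zb_t$ be the distribution with $z_t(S)\propto\exp(-\cb_t^\top\ones_S)$. Thus $\xb_t=\Lam\zb_t$ and $z_0(S)=1/d$. Put $A_t\coloneqq t(t+1)/2$. For $t\ge1$, let $\vb_t\coloneqq\svec_t/A_t$ be the point where the gradient is taken, and let $\yb_t\coloneqq A_t^{-1}\sum_{k=1}^tk\,\xb_k$ be the current output. Set $\yb_0\coloneqq\xb_0$; it will only appear with coefficient $A_0=0$. Summing Step~3 gives $\svec_t=\sum_{k=1}^{t-1}k\,\xb_k+t\,\xb_{t-1}$, and hence
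\begin{equation}\label{eq:avg}
A_t\vb_t=A_{t-1}\yb_{t-1}+t\,\xb_{t-1},
\qquad
A_t\yb_t=A_{t-1}\yb_{t-1}+t\,\xb_t.
\end{equation}
As $A_t=A_{t-1}+t$, both $\vb_t$ and $\yb_t$ lie in $\Ccal$.

\subsection{Convergence guarantee}

\begin{thm}\label{thm:main}
Assume \eqref{eq:smooth} and let $0<\eta\le\frac1{2L}$. For every $T\ge1$, the output of Algorithm~\ref{alg:main} satisfies
\[
f(\yb_T)-\min_{\ub\in\Ccal}f(\ub)\le\frac{2\ln d}{\eta\,T(T+1)}.
\]
\end{thm}

For $\eta\in[\frac1{CL},\frac1{4L}]$ with $C>4$, the right-hand side is at most $2CL\ln d/T^2$. This is Theorem~1 of~\cite{SN}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use the following standard inequality.

\begin{lem}\label{lem:log}
For $a,b>0$, we have $a\ln\dfrac ab\ge a-b+\dfrac{(a-b)^2}{2\max\{a,b\}}$.
\end{lem}
\begin{proof}
The number $a\ln(a/b)-(a-b)$ is the integral of $|a-u|/u$ over the interval between $a$ and $b$. On that interval, $u\le\max\{a,b\}$.
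\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h_t(\ub)\coloneqq f(\vb_t)+\langle\nabla f(\vb_t),\ub-\vb_t\rangle$ be the tangent plane at $\vb_t$. By convexity, $h_t\le f$. By~\eqref{eq:avg}, $\yb_t=\vb_t+\frac t{A_t}\Lam(\zb_t-\zb_{t-1})$. Hence \eqref{eq:smooth}, applied at any $\zb$ with $\Lam\zb=\vb_t$, gives
\begin{equation}\label{eq:error}
A_t\bigl(f(\yb_t)-h_t(\yb_t)\bigr)\le\frac{Lt^2}{2A_t}\|\zb_t-\zb_{t-1}\|^2\le\frac1{2\eta}\|\zb_t-\zb_{t-1}\|^2.
\end{equation}

By Step~4, $z_t(S)/z_{t-1}(S)$ is proportional to $\exp(-\eta t\,h_t(\ones_S))$. In other words,
\begin{equation}\label{eq:equal}
\kappa_t\coloneqq t\,h_t(\ones_S)+\frac1\eta\ln\frac{z_t(S)}{z_{t-1}(S)}
\qquad\text{is the same for every }S\in\Scal.
\end{equation}

\emph{(I) Average over $S$} with weights $z_t(S)$. We apply Lemma~\ref{lem:log} to each term, noting that the maxima are at most $1$ and that the differences $z_t(S)-z_{t-1}(S)$ sum to $0$. Since $h_t$ is affine,
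\begin{align*}
\kappa_t
&\ge t\,h_t(\xb_t)+\frac1{2\eta}\|\zb_t-\zb_{t-1}\|^2\\
&\ge t\,h_t(\xb_t)+A_tf(\yb_t)-A_th_t(\yb_t) &&\text{by \eqref{eq:error}}\\
&= A_tf(\yb_t)-A_{t-1}h_t(\yb_{t-1}) &&\text{by \eqref{eq:avg}}\\
&\ge A_tf(\yb_t)-A_{t-1}f(\yb_{t-1}) &&\text{as } h_t\le f.
\end{align*}

\emph{(II) Sum over $t$} with $S$ fixed. Both the bound just obtained and the logarithms in \eqref{eq:equal} telescope. As $z_T(S)/z_0(S)\le d$, we get
\[
A_Tf(\yb_T)\le\sum_{t=1}^T\kappa_t\le\sum_{t=1}^Tt\,h_t(\ones_S)+\frac{\ln d}\eta
\qquad\text{for every }S\in\Scal.
\]
The right-hand side is affine in $\ones_S$, so we may replace $\ones_S$ by any $\ub\in\Ccal$. Then $h_t(\ub)\le f(\ub)$ yields $A_Tf(\yb_T)\le A_Tf(\ub)+\eta^{-1}\ln d$.
\end{proof}

\section{Conclusion and discussion}
The accelerated rate of Algorithm~\ref{alg:main} follows from evaluating the common cost $\kappa_t$ in two ways. The saving over the classical analysis comes from using the explicit form of softmin. The mechanism of acceleration is still Nesterov's, and the earlier analyses apply to other regularizers, which our proof does not treat.

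Smoothness enters only through \eqref{eq:error}, so it is easy to vary this hypothesis. Appendix~\ref{sec:lip} does so to avoid the possibly exponential size of $L$, an issue raised in a footnote of~\cite{SN}. Like the original theorem, our result concerns the values of the potential. It says nothing about the convergence of derivatives with respect to the designer's parameter.

\appendix

\section{Extension to asymmetric CCGs}\label{sec:asym}

\subsection{Problem setting}
Now population $p\in[r]$ has mass $m^p>0$ and a family $\Scal^p$ of $d^p\ge1$ strategies. For $\zb=(\zb^1,\dots,\zb^r)$, redefine $\Lam\zb\coloneqq\sum_pm^p\sum_{S\in\Scal^p}z^p(S)\ones_S$, and read \eqref{eq:smooth} with this $\Lam$. A \emph{profile} $\sigma=(S^1,\dots,S^r)$ picks one strategy for each population and has load $\ub_\sigma\coloneqq\sum_pm^p\ones_{S^p}$. The feasible set is
\[
\Ccal\coloneqq\sum_pm^p\,\mathrm{conv}\{\ones_S:S\in\Scal^p\}=\mathrm{conv}\{\ub_\sigma:\sigma\text{ a profile}\}.
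\]
The asymmetric solver \cite[Algorithm~A1]{SN} is Algorithm~\ref{alg:main} with $\mub_\Scal(\cb)$ replaced by $\sum_pm^p\mub_{\Scal^p}(m^p\cb)$. Thus $\xb_t=\Lam\zb_t$, where $\zb_t^p$ is the distribution on $\Scal^p$ with $z_t^p(S)\propto\exp(-m^p\cb_t^\top\ones_S)$.

\subsection{Convergence guarantee}
The following statement contains Theorem~A1 of~\cite{SN}.

\begin{thm}
Assume \eqref{eq:smooth} and let $0<\eta\le\frac1{2L}$. For every $T\ge1$, the output of the asymmetric solver satisfies
\[
f(\yb_T)-\min_{\ub\in\Ccal}f(\ub)\le\frac{2\sum_p\ln d^p}{\eta\,T(T+1)}.
\]
\end{thm}
\begin{proof}
The derivations of \eqref{eq:avg} and \eqref{eq:error} are unchanged. The product distribution $\prod_pz_t^p(S^p)$ is proportional to $\exp(-\cb_t^\top\ub_\sigma)$, so
\[
\kappa_t\coloneqq t\,h_t(\ub_\sigma)+\frac1\eta\sum_p\ln\frac{z_t^p(S^p)}{z_{t-1}^p(S^p)}
\]
is the same for every profile $\sigma$. Average over this distribution, under which $\ub_\sigma$ has mean $\xb_t$, and apply Lemma~\ref{lem:log} within each population. This gives $\kappa_t\ge t\,h_t(\xb_t)+\frac1{2\eta}\|\zb_t-\zb_{t-1}\|^2$, and the rest of~(I) applies verbatim. Summing over $t$ with $\sigma$ fixed gives
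\[
A_Tf(\yb_T)\le\sum_{t=1}^Tt\,h_t(\ub_\sigma)+\frac1\eta\sum_p\ln d^p.
\]
As in (II), we may replace $\ub_\sigma$ by any $\ub\in\Ccal$ and then use $h_t(\ub)\le f(\ub)$.
\end{proof}

\section{Dependence on the smoothness parameter}\label{sec:lip}
This appendix is not needed for the theorems above. We return to the symmetric setting and replace $L$ by a parameter that does not grow with the number of strategies. Such a bound is to be expected from the $\ell_1$ analysis of entropic methods~\cite{N05}, and~\cite{VAM} proves one of this kind for a different algorithm.

\begin{thm}
Instead of \eqref{eq:smooth}, assume that each $c_i$ is $\beta_i$-Lipschitz on $[0,1]$ and that $\sum_{i\in S}\beta_i\le\bar L$ for all $S\in\Scal$, where $\bar L>0$. Then the bound of Theorem~\ref{thm:main} holds for $0<\eta\le\frac1{4\bar L}$.
\end{thm}
\begin{proof}
Put $\delta_S\coloneqq z_t(S)-z_{t-1}(S)$ and $M_S\coloneqq\max\{z_t(S),z_{t-1}(S)\}$, so that $\sum_SM_S\le2$. The $i$-th entry of $\yb_t-\vb_t$ is $\frac t{A_t}\sum_{S\ni i}\delta_S$. The Lipschitz condition with $t^2\le2A_t$, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:log} give, in turn,
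\[
A_t\bigl(f(\yb_t)-h_t(\yb_t)\bigr)
\le\sum_i\beta_i\Bigl(\sum_{S\ni i}\delta_S\Bigr)^2
\le2\sum_i\beta_i\sum_{S\ni i}\frac{\delta_S^2}{M_S}
\le4\bar L\sum_Sz_t(S)\ln\frac{z_t(S)}{z_{t-1}(S)}.
\]
The last sum is nonnegative, and averaging \eqref{eq:equal} shows that it equals $\eta(\kappa_t-t\,h_t(\xb_t))$. Since $4\bar L\eta\le1$, we obtain the bound on $\kappa_t$ in the second line of~(I). The proof of Theorem~\ref{thm:main} continues unchanged from there.
\end{proof}

\end{document}
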